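# EXISTENCE WITHOUT CONVEXITY AND EXACT RELAXATION FOR SEMILINEAR DISTRIBUTED PARAMETER SYSTEMS WITH A ROUGH KERNEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Since the work of Filippov [9], the existence theory of nonlinear optimal control has rested on convexity of the orientor field (see Cesari [6]). Without convexity one admits measure valued controls (Warga [19]), and the resulting optimum can in general only be approximated by ordinary controls. Systems linear in the state are the classical exception: Neustadt [15] showed that relaxation does not enlarge their attainable sets. The nonlinear extensions known to us need additional structure, such as concavity in the state or conditions on Lie brackets. We mention Balder [4], Bressan-Piccoli [5], Colombo-Goncharov [7] and Sussmann [18]. Parabolic equations were treated by Mazari-Fouquer and Nadin [14], and integral equations by Roubíček-Schmidt [16], [17].

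Avgerinos and Papageorgiou [3] studied the distributed system with memory

$$\dot x(t)\in Ax(t)+\int_0^tK(t-s)f(s,x(s),u(s))\,ds,$$

with $A$ m-dissipative and $K$ of class $C^1$. They obtained optimal controls when $u$ enters linearly and the cost is convex in $u$. In the nonlinear case they obtained relaxed optimal controls and a density theorem, and they asked whether a convexity condition could replace linearity. Here we ask whether convexity is needed at all. It turns out that a property of the kernel alone can take its place, for all nonlinearities at once.

We consider semilinear Volterra systems in a separable reflexive Banach space. The control set is any compact metric space. The data are $C^{1,1}$ in time and state, the dynamics have linear growth, and the initial state satisfies a compatibility condition. The new hypothesis is that the impulse response is *rough*, a condition on its second differences. Under it we prove two theorems. First, every Bolza problem whose terminal cost has no critical point has an ordinary optimal control (Theorem 4.2). Second, the original and the relaxed attainable sets have exactly the same finite dimensional projections (Theorem 5.1). This is Neustadt's theorem for nonlinear systems. It yields time optimal controls and a bang-bang principle for such projections.

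Then we show that roughness is common. For the system with memory, with $A$ a linear generator plus a smooth nonlinearity, it holds for a residual set of kernels in natural Hölder spaces of every exponent below 1. The exponent is sharp, since in $\mathbb R^n$, $n\ge2$, both conclusions fail for every Lipschitz kernel with $K(0)$ invertible. Finally we work out two examples. One is the string of [3] with a Weierstrass kernel and a nonlinear distributed control. The other has neither a memory term nor rough coefficients: it is a semilinear Euler-Bernoulli beam with point actuators and sensors, where dispersion produces the roughness. We do not treat general m-dissipative operators.

Deducing existence from the relaxed minimum principle is a known strategy, and [16], [17] are the closest earlier works. The alternative between controllability and extremality in Section 5 is due to Warga [20]. The principle that a rough term cannot be cancelled by a smoother one is familiar from rough paths [10] and from the nonlinear Talbot effect [8]. Our main step, Theorem 4.1, turns this principle into a uniqueness statement for the minimizers of the Hamiltonian over an arbitrary compact set.

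## 2. Preliminaries

Let $T=[0,b]$. Let $X,Y,Y_1$ be separable real Banach spaces, with $X$ reflexive, and let $U$ be a compact metric space. Kernels are extended by zero to negative times, and $(G*e)(t)=\int_0^tG(t-s)e(s)\,ds$. Lebesgue measure is denoted by $|E|$, and $C$ stands for various constants.

The set $\mathcal R=R(T,U)$ of transition probabilities from $T$ to $U$, with its weak topology, is convex, compact and metrizable. The set $\mathcal U$ of measurable maps $T\to U$, identified with Dirac measures, is dense in it ([19], Chapter IV). We write $\varphi(\mu)=\int_U\varphi\,d\mu$. We use the measurable maximum theorem and Filippov's selection lemma ([1], Chapter 18). In particular, the minimizers over $U$ of a Carathéodory function form a measurable multifunction, which has a sequence of measurable selectors dense in each of its values.

For $h>0$ put $\Delta^\pm y(t)=y(t\pm h)-y(t)$ and $\Delta^2=\Delta^2_h=\Delta^++\Delta^-$.

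**Definition 2.1.** Let $G\in C(T,\mathcal L(Y,X))$. A pair $(p,v)\in X^*\times Y$ is *rough* if there are $h_j\to0^+$ and $\rho_j>0$, with $h_j^2/\rho_j\to0$, such that the functions

$$Z_j=\rho_j^{-1}\Delta^2_{h_j}G\ \text{ on }[-h_j,b-h_j],\qquad Z_j=0\ \text{ elsewhere},$$

satisfy the following, for some $C_0,c_0>0$ and all intervals $I\subseteq T$:

(i) $\{\|Z_j(\cdot)\|\}$ is uniformly integrable and $\limsup_j\int_I\|Z_j\|\,dt\le C_0|I|$,

(ii) $\liminf_j\int_I|\langle p,Z_jv\rangle|\,dt\ge c_0|I|$.

We call $p$ rough if $(p,v)$ is rough for every $v\ne0$. We call $G$ rough if every $p\neq0$ is rough.

By uniform integrability, the inequalities in (i) and (ii) extend to all measurable $I\subseteq T$. Roughness is preserved if $b$ is decreased.

**Lemma 2.1.** *Let $Z_j$ be as above, $e\in L^\infty(T,Y)$ and $\psi\in L^\infty(T,X^*)$. Then, in norm and uniformly in $t\in\mathbb R$,*

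$$\int_TZ_j(t-s)e(s)\,ds\to0,\qquad\int_TZ_j(s-t)^*\psi(s)\,ds\to0.$$

*Proof.* For $\chi\in C_c^\infty(-\infty,b)$ and large $j$ we have $\int\chi Z_j=\rho_j^{-1}\int G\,\Delta^2\chi=O(h_j^2/\rho_j)$. By uniform integrability, $\int_IZ_j\to0$ for every interval $I$. The convergence is uniform in $I$, since the primitives of the $Z_j$ are equicontinuous. This settles step functions. A general $e$ is an $L^1$-limit of uniformly bounded step functions $e'$, and for every $M>0$

$$\int_T\|Z_j(t-s)\|\,\|e(s)-e'(s)\|\,ds\le M\|e-e'\|_1+\|e-e'\|_\infty\int_{\{\|Z_j\|>M\}}\|Z_j\|.$$

Choose first $M$ and then $e'$. The argument for $\psi$ is the same. ∎

The next inequality is due to Kallman and Rota [12].

**Lemma 2.2.** *If $\tau$ is a linear contraction of a Banach space and $\nabla=I-\tau$, then $\|\nabla y\|^2\le4\|y\|\,\|\nabla^2y\|$.*

*Proof.* The operators $e^{-s\nabla}$, $s\ge0$, are contractions. So Taylor's formula gives $s\|\nabla y\|\le2\|y\|+\frac12s^2\|\nabla^2y\|$. Optimize in $s$. ∎

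We apply it to the shift $\tau y(t)=y(t-h)$, for which $\nabla^2y(t)=\Delta^2y(t-h)$.

## 3. Relaxed problem

We study the problem

$$\left\{\begin{array}{l}J(u)=g(x(b))+\int_0^bL(t,x(t),u(t))\,dt\to\inf=m\\[2pt] \text{s.t. }x=\xi+P*F(\cdot,x(\cdot))+G*f(\cdot,x(\cdot),u(\cdot)),\quad u\in\mathcal U.\end{array}\right\}\qquad(*)$$

Replacing $u\in\mathcal U$ by $\lambda\in\mathcal R$ gives the relaxed problem $(*)_r$, with value $m_r$.

Call a map $\varphi(t,x,u)$ *regular* if it is Fréchet differentiable in $(t,x)$ and if, on bounded subsets of $T\times X$ and uniformly in $u$, both $\varphi$ and its derivative are bounded and Lipschitz in $(t,x)$. The following hypotheses are in force in Sections 3–5.

H(G): $G\in C(T,\mathcal L(Y,X))$, $P\colon T\to\mathcal L(Y_1,X)$ is strongly continuous, and $\xi\in C^{1,1}(T,X)$.

H(F): $F\colon T\times X\to Y_1$ is regular, $\|F(t,x)\|\le c(1+\|x\|)$, and $F(0,\xi(0))=0$.

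H(f): $f\colon T\times X\times U\to Y$ is a regular map such that

(1) $\|f(t,x,u)\|\le c(1+\|x\|)$,

(2) $u\to f(t,x,u)$ is weakly continuous,

(3) $u\to G(r)f(t,x,u)$ is norm continuous for every $r\in T$.

H(L): $L\colon T\times X\times U\to\mathbb R$ is regular and continuous in $u$, and $g\in C^1(X)$.

Note that H(f)(3) follows from (2) when the operators $G(r)$ are compact.

**Proposition 3.1.** *Each $\lambda\in\mathcal R$ generates a unique trajectory $x_\lambda\in C(T,X)$, and $\lambda\to x_\lambda$ is continuous. Problem $(*)_r$ has a solution, and $m=m_r$.*

*Proof.* The integrands are strongly measurable by Pettis' theorem. Picard iteration and Gronwall's inequality give existence, uniqueness and a bound independent of $\lambda$.

Let $\lambda_n\to\lambda$. The map $k(r,s,u)=G(r)f(s,x_\lambda(s),u)$ is norm continuous on a compact space. So the functions

$$w_n(t)=\int_0^tk(t-s,s,\lambda_n(s)-\lambda(s))\,ds$$

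are equicontinuous and take values in a fixed compact set. They tend weakly to zero at each $t$, hence uniformly in norm. Gronwall's inequality gives $\|x_{\lambda_n}-x_\lambda\|_\infty\le C\|w_n\|_\infty\to0$. Therefore $J$ is continuous on the compact set $\mathcal R$, in which $\mathcal U$ is dense. ∎

Given a relaxed trajectory $x$, a functional $p\in X^*$ and $\psi\in L^\infty(T,X^*)$, set

$$\begin{aligned}q(s)&=G(b-s)^*p+\int_s^bG(t-s)^*\psi(t)\,dt,\\ H(s,u)&=\langle q(s),f(s,x(s),u)\rangle+L(s,x(s),u),\\ M(s)&=\{u\in U: H(s,u)=\min H(s,\cdot)\}.\end{aligned}\tag{3.1}$$

The function $H$ is continuous on $T\times U$.

**Proposition 3.2.** *Fix $\lambda\in\mathcal R$ and let $x=x_\lambda$. There is an affine map $\mu\to y_\mu$ from $\mathcal R$ into $C(T,X)$, with $y_\lambda=0$, such that*

$$x_{\lambda+\varepsilon(\mu-\lambda)}=x+\varepsilon y_\mu+O(\varepsilon^2)$$

*uniformly in $\mu$. Suppose that $p\in X^*$ satisfies*

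$$\langle p,y_\mu(b)\rangle+\int_0^b\big[L_x(s,x,\lambda)y_\mu+L(s,x,\mu-\lambda)\big]\,ds\ge0\quad\text{for all }\mu\in\mathcal R.\tag{3.2}$$

*Then, for some $\psi$ in (3.1), $\lambda(s)$ is concentrated on $M(s)$ for almost every $s$.*

*Proof.* Put $\mathcal Vy=P*(F_x(\cdot,x)y)+G*(f_x(\cdot,x,\lambda)y)$. The integrands are measurable, being limits of difference quotients. We have $\|\mathcal Vy(t)\|\le C\int_0^t\|y\|$. Hence $I-\mathcal V$ is invertible on $C(T,X)$, and $\mathcal W=(I-\mathcal V)^{-1}\mathcal V$ is bounded from $L^1(T,X)$ into $C(T,X)$.

Let $w_\mu=G*f(\cdot,x,\mu-\lambda)$ and $y_\mu=w_\mu+\mathcal Ww_\mu$. The difference $d_\varepsilon=x_{\lambda+\varepsilon(\mu-\lambda)}-x$ is $O(\varepsilon)$ by Gronwall's inequality. Taylor's formula then gives $(I-\mathcal V)d_\varepsilon=\varepsilon w_\mu+O(\varepsilon^2)$, which is the first assertion.

The functional

$$w\to\langle p,\mathcal Ww(b)\rangle+\int_0^bL_x(s,x,\lambda)(w+\mathcal Ww)\,ds$$

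is bounded on $L^1(T,X)$. Since $X$ is reflexive, it is represented by some $\psi\in L^\infty(T,X^*)$. By Fubini's theorem, (3.2) reads $\int_0^bH(s,\mu(s)-\lambda(s))\,ds\ge0$. Take for $\mu$ a measurable selector of $M$. ∎

## 4. Existence of optimal controls

First we show that trajectories are smoother than the kernel, at the scales where the kernel is rough.

**Lemma 4.1.** *Let $h=h_j$ and $\rho=\rho_j$ belong to a rough pair, and let $x=x_\lambda$. Then, uniformly on $[h,b-h]$,*

$$\|\Delta^2x\|+\|\Delta^+x\|^2+\|\Delta^-x\|^2=o(\rho).$$

*Proof.* For regular $\varphi$ and fixed $u$, Taylor's formula gives on $[h,b-h]$

$$\|\Delta^2[\varphi(\cdot,x(\cdot),u)]\|\le C\big(h^2+\|\Delta^2x\|+\|\Delta^+x\|^2+\|\Delta^-x\|^2\big).\tag{4.1}$$

Let $y=x-\xi$, $\Phi=F(\cdot,x)$ and $e=f(\cdot,x,\lambda)$, all extended by zero to $t<0$. For $t\le b$,

$$\nabla^2y(t)=(P*\nabla^2\Phi)(t)+\rho\int_TZ_j(t-h-s)e(s)\,ds.$$

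The last term is uniformly $o(\rho)$ by Lemma 2.1.

Put $N(t)=\sup_{s\le t}\|\nabla^2y(s)\|$. Lemma 2.2, in the space of bounded functions on $(-\infty,t]$, gives $\|\nabla y(s)\|^2\le CN(t)$ for $s\le t$. Since $\xi\in C^{1,1}$, (4.1) yields

$$\|\nabla^2\Phi(t)\|\le C(h^2+N(t))\quad\text{for }t\ge2h.$$

Because $F(0,\xi(0))=0$, we have $\|\Phi(t)\|\le Ct$ on $T$, so $\|\nabla^2\Phi\|\le Ch$ on $[0,2h]$. As $h^2=o(\rho)$, it follows that

$$N(t)\le o(\rho)+C\int_0^tN(s)\,ds.$$

Hence $N(b)=o(\rho)$. This proves the assertion for $y$, and so for $x$. ∎

**Theorem 4.1.** *Let $M$ be given by (3.1), let $u_1,u_2$ be measurable selectors of $M$, and put*

$$v(s)=f(s,x(s),u_1(s))-f(s,x(s),u_2(s)).$$

*Then, for almost every $s$, the pair $(p,v(s))$ is not rough.*

*Proof.* Since $Y$ is separable, $v(s)$ lies in the essential range of $v$ for almost every $s$. Suppose that $(p,v_0)$ is rough for some $v_0$ in the essential range. Let $h=h_j$, $\rho=\rho_j$ and $Z_j$ belong to this pair.

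We begin by computing $\Delta^2H$ on $[h,b-h]$. By Lemma 2.1,

$$\Delta^2q(s)=\rho Z_j(b-s)^*p+\rho\int_TZ_j(t-s)^*\psi(t)\,dt=\rho Z_j(b-s)^*p+o(\rho)$$

uniformly in $s$. In $L^1(-\infty,b)$ we have $\|\nabla^2G\|_1=\rho\|Z_j\|_1\le C\rho$. So Lemma 2.2 gives

$$\int_h^{b-h}\|\Delta^\pm q\|\,ds\le(\|p\|+\|\psi\|_1)\,\|\nabla G\|_1\le C\sqrt\rho.$$

Write $\varphi_u(s)=f(s,x(s),u)$. By Lemma 4.1 and (4.1), uniformly in $s$ and $u$,

$$\Delta^2\varphi_u=o(\rho),\qquad\Delta^\pm\varphi_u=o(\sqrt\rho),\qquad\Delta^2[L(\cdot,x(\cdot),u)]=o(\rho).$$

Insert these estimates in the identity

$$\Delta^2\langle q,\varphi_u\rangle=\langle\Delta^2q,\varphi_u\rangle+\langle q,\Delta^2\varphi_u\rangle+\langle\Delta^+q,\Delta^+\varphi_u\rangle+\langle\Delta^-q,\Delta^-\varphi_u\rangle.$$

We obtain functions $r_j$, independent of $u$, such that

$$\big|\rho^{-1}\Delta^2H(s,u)-\langle p,Z_j(b-s)\varphi_u(s)\rangle\big|\le r_j(s),\qquad\int_h^{b-h}r_j\,ds\to0.\tag{4.2}$$

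Now let $\underline H(s)=\min H(s,\cdot)$. If $u\in M(s)$, then $H(\cdot,u)\ge\underline H$ with equality at $s$. Hence $\Delta^2\underline H(s)\le\Delta^2H(s,u)$. With $e_i(s)=f(s,x(s),u_i(s))$, (4.2) shows that

$$a_j^i(s)=\langle p,Z_j(b-s)e_i(s)\rangle+r_j(s)-\rho^{-1}\Delta^2\underline H(s)\ge0,\qquad i=1,2.$$

Integrate against $0\le\chi\in C_c^\infty(0,b)$. The first term tends to zero by Lemma 2.1, and the second by (4.2). For the third,

$$\rho^{-1}\int\chi\,\Delta^2\underline H\,ds=\rho^{-1}\int\underline H\,\Delta^2\chi\,ds=O(h^2/\rho)\to0.$$

So $\int\chi a_j^i\to0$. Since $|a_j^1-a_j^2|\le a_j^1+a_j^2$, we conclude that

$$\int\chi(s)\,|\langle p,Z_j(b-s)v(s)\rangle|\,ds\to0.\tag{4.3}$$

Given $\varepsilon>0$, choose a compact set $E\subset(0,b)$ of positive measure on which $\|v-v_0\|<\varepsilon$. From (i), (ii) and (4.3),

$$c_0|E|\le\liminf_j\int_E|\langle p,Z_j(b-s)v_0\rangle|\,ds\le\varepsilon\|p\|C_0|E|.$$

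This is false for small $\varepsilon$. ∎

**Corollary 4.1.** *If $p$ is rough, then for almost every $s$ both $f(s,x(s),\cdot)$ and $L(s,x(s),\cdot)$ are constant on $M(s)$.*

*Proof.* Apply Theorem 4.1 to all pairs from a dense sequence of selectors, and use H(f)(2). This proves the assertion for $f$. It follows for $L$, since $H(s,\cdot)$ is constant on $M(s)$. ∎

**Theorem 4.2.** *Suppose that hypotheses* H(G), H(F), H(f), H(L) *hold. If $\lambda$ solves $(*)_r$ and $g'(x_\lambda(b))$ is rough, then there is $u\in\mathcal U$ with $x_u=x_\lambda$ and $J(u)=m$. In particular, if $G$ is rough and $g$ has no critical point, then $(*)$ has a solution.*

*Proof.* Differentiating $J(\lambda+\varepsilon(\mu-\lambda))$ at $\varepsilon=0^+$ gives (3.2) with $p=g'(x_\lambda(b))$. So $\lambda(s)$ is concentrated on $M(s)$ a.e. Let $u$ be a measurable selector of $M$. By Corollary 4.1, $f(s,x_\lambda,u)=f(s,x_\lambda,\lambda)$ and $L(s,x_\lambda,u)=L(s,x_\lambda,\lambda)$ a.e. Uniqueness gives $x_u=x_\lambda$, and $J(u)=m_r=m$. ∎

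REMARKS. (1) When $G$ is rough, adding *any* nonzero continuous linear terminal term, however small, to a Lagrange cost satisfying H(L) makes the problem solvable.

(2) The terminal term cannot be omitted. Let $\langle p,G(\cdot)v\rangle\not\equiv0$, and take $\xi=0$, $F=0$, $g=0$, $U=\{-1,1\}$, $f=uv$ and $L=\langle p,x\rangle^2$. Then $m=0$. By Titchmarsh's convolution theorem, $\langle p,Gv\rangle*u$ cannot vanish on $T$ when $|u|=1$. So the infimum is not attained.

## 5. Exact relaxation theorems

Let $\Pi\in\mathcal L(X,\mathbb R^n)$ and let $\ell\colon U\to\mathbb R^k$, $k\ge0$, be continuous. Define the continuous map

$$\Psi(\lambda)=\Big(\Pi x_\lambda(b),\ \int_0^b\ell(\lambda(s))\,ds\Big),\qquad\lambda\in\mathcal R.$$

**Theorem 5.1.** *If hypotheses* H(G), H(F), H(f) *hold and $\Pi^*\eta$ is rough for every $\eta\ne0$, then $\Psi(\mathcal U)=\Psi(\mathcal R)$. In particular, $\Psi(\mathcal U)$ is compact. If $G$ is rough, this holds for every $\Pi$.*

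*Proof.* The last assertion follows by replacing $\mathbb R^n$ with the range of $\Pi$. We prove the first by induction on $k$, for all $U$ simultaneously.

Fix $\lambda\in\mathcal R$ and let $d=n+k$. The affine map $D(\mu)=(\Pi y_\mu(b),\int_0^b\ell(\mu-\lambda)\,ds)$ has a convex range containing $0$, and

$$\Psi(\lambda+\varepsilon(\mu-\lambda))=\Psi(\lambda)+\varepsilon D(\mu)+O(\varepsilon^2).$$

*Case 1: $0$ is interior to $D(\mathcal R)$.* Choose $\mu_0,\dots,\mu_d$ whose images are the vertices of a simplex containing a closed ball $B_r$ about $0$. Barycentric coordinates give convex combinations $\mu(z)$ of the $\mu_i$, continuous in $z\in B_r$, with $D(\mu(z))=z$. Put $\mu_{d+1}=\lambda$ and write $\lambda+\varepsilon(\mu(z)-\lambda)=\sum_i\theta_i(z)\mu_i$. For a small fixed $\varepsilon$,

$$\max_{z\in B_r}\Big|\Psi\Big(\sum_i\theta_i(z)\mu_i\Big)-\Psi(\lambda)-\varepsilon z\Big|<\varepsilon r.\tag{5.1}$$

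By density and uniform continuity, (5.1) persists when the $\mu_i$ are replaced by suitable $u_i\in\mathcal U$.

Divide $T$ into $N$ equal intervals, and each of these into consecutive pieces of relative lengths $\theta_i(z)$. Let $u^{N,z}$ equal $u_i$ on the $i$-th pieces. Then $z\to u^{N,z}$ is continuous into $\mathcal R$. If $z_N\to z$, the indicator of the union of the $i$-th pieces converges weakly* to $\theta_i(z)$, so $u^{N,z_N}\to\sum_i\theta_i(z)\delta_{u_i}$. Consequently, for large $N$, the continuous map

$$z\to z-\varepsilon^{-1}\big(\Psi(u^{N,z})-\Psi(\lambda)\big)$$

sends $B_r$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(u^{N,z})=\Psi(\lambda)$.

*Case 2: $0$ is not interior to $D(\mathcal R)$.* Then some $(\eta,\eta')\ne0$ in $\mathbb R^n\times\mathbb R^k$ is nonnegative on $D(\mathcal R)$. This is (3.2) with $p=\Pi^*\eta$ and $L=\langle\eta',\ell\rangle$.

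Suppose that $\eta\ne0$, as must be the case when $k=0$. By Proposition 3.2 and Corollary 4.1, every measurable selector of $M$ generates $x_\lambda$. Also $\ell(\lambda(s))\in\operatorname{conv}\ell(M(s))$ a.e. A bounded measurable multifunction with compact values in $\mathbb R^k$ has the same integral as its convex hull (Aumann [2]). So, by Filippov's lemma, some selector $u$ of $M$ satisfies $\int\ell(u)=\int\ell(\lambda)$. Then $\Psi(u)=\Psi(\lambda)$.

If $\eta=0$, then $\lambda(s)$ is concentrated a.e. on the compact set $U'$ where $\langle\eta',\ell\rangle$ is minimal. On $U'$ one component of $\ell$ is an affine function of the others. Apply the induction hypothesis to $U'$ and the remaining $k-1$ components. ∎

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, let $Q\subseteq\mathbb R^n$ be closed.*

(a) *Let $g_0\colon\mathbb R^n\to\mathbb R$ be lower semicontinuous and $\ell\colon U\to\mathbb R$ continuous. If some relaxed control satisfies $\Pi x(b)\in Q$, then the relaxed minimum of $g_0(\Pi x(b))+\int_0^b\ell\,dt$ under this constraint is attained by an ordinary control.*

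(b) *If some relaxed control brings $\Pi x$ into $Q$ at a time in $T$, then there is a least such time, and an ordinary control reaches $Q$ at that time.*

(c) *If $U$ is a convex polytope and $f$ is affine in $u$, then every value $\Pi x_u(b)$ is produced by a control with values in the vertices of $U$.*

*Proof.* Part (a) is immediate. In (b), the least time $t^*$ exists by Proposition 3.1. If $t^*>0$, apply Theorem 5.1 on $[0,t^*]$. In (c), write $u(t)$ measurably as a convex combination of the vertices, and apply the theorem to the set of vertices. ∎

## 6. Systems with memory

We return to the equation

$$\dot x(t)=Ax(t)+F_0(x(t))+\int_0^tK(t-s)f(s,x(s),u(s))\,ds,\qquad x(0)=x_0,\qquad(**)$$

with $K\in C(T,\mathcal L(Y,X))$, under the following hypothesis.

H(A): $A$ generates a linear $C_0$-semigroup $S$ on $X$, $F_0\colon X\to X$ is regular with linear growth, $x_0\in D(A)$, and $x_1=Ax_0+F_0(x_0)\in D(A)$.

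The mild form of $(**)$ is the state equation of $(*)$, with

$$P=S,\quad F=F_0-F_0(x_0),\quad\xi(t)=x_0+\int_0^tS(s)x_1\,ds,\quad G=G_K=S*K.$$

So H(G) and H(F) hold. If $A$ has compact resolvent, as in [3], then each $G_K(t)$ is compact, as one sees by approximating $K$ with step functions. In that case H(f)(3) is automatic.

Let $\mathcal D$ be the space of $C^2$ kernels with $K(0)Y\subseteq D(A)$. For $0\le\alpha<1$, let $\mathcal K^\alpha$ be its closure in $C^\alpha(T,\mathcal L(Y,X))$, where $C^0$ carries the supremum norm. If $K(0)$ is compact, then $n(n-A)^{-1}K(0)\to K(0)$ in norm. Thus $\mathcal K^\alpha$ contains every $C^1$ kernel with $K(0)$ compact, and $\mathcal K^0$ contains every continuous one.

**Theorem 6.1.** *Let $A$ generate a $C_0$-semigroup on $X$ and let $0\le\alpha<1$. There is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal K^\alpha$ such that $G_K$ is rough for all $K\in\mathcal G$. Hence, for $K\in\mathcal G$ and all data satisfying* H(A), H(f), H(L), *system $(**)$ has an optimal control whenever $g$ has no critical point, and $\Psi(\mathcal U)=\Psi(\mathcal R)$ for all $\Pi$ and $\ell$.*

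*Proof.* Combine a countable dense subset of $D(A)$ with a countable separating subset of $Y^*$. This gives rank one operators $B_i\colon Y\to D(A)$ such that, whenever $p\ne0$ and $v\ne0$, some $\langle p,B_iv\rangle$ is nonzero.

Let $O_{ij}$ be the set of $K\in\mathcal K^\alpha$ for which there are $0<h<1/j$ and $\rho>jh^2$ with

$$\int_{-h}^{b-h}\big\|\rho^{-1}\Delta_h^2G_K(t)-\sin(\pi t/h)B_i\big\|\,dt<1/j.\tag{6.1}$$

This set is open. To see that it is dense, take $K_0\in\mathcal D$. Then $G_{K_0}(0)=0$ and

$$G_{K_0}''(t)v=S(t)\big(AK_0(0)+K_0'(0)\big)v+(S*K_0''v)(t),$$

where $AK_0(0)$ is bounded by the closed graph theorem. So $\|\Delta^2_hG_{K_0}\|$ is $O(h^2)$ on $[h,b-h]$ and $O(h)$ on $[-h,h]$.

Fix $1+\alpha<\kappa<2$ and put

$$\rho=h^\kappa,\qquad\Gamma(t)=-\tfrac14\rho\sin(\pi t/h)B_i,\qquad K_1=\Gamma'-A\Gamma.$$

Then $K_1\in\mathcal D$, $G_{K_1}=\Gamma$ on $T$, and $\|K_1\|_{C^\alpha}=O(h^{\kappa-1-\alpha})\to0$ as $h\to0$. Moreover $\rho^{-1}\Delta^2_hG_{K_1}$ equals $\sin(\pi t/h)B_i$ on $[h,b-h]$ and is bounded on $[-h,h]$. For $K=K_0+K_1$, the integral in (6.1) is therefore $O(h^{2-\kappa}+h)$. So $K\in O_{ij}$ for small $h$.

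By Baire's theorem, $\mathcal G=\bigcap_{i,j}O_{ij}$ is dense. For $K\in\mathcal G$ and each $i$ there are $h_j,\rho_j$ such that $Z_j-\sin(\pi t/h_j)B_i\to0$ in $L^1(-h_j,b-h_j)$. This gives (i), and (ii) with $c_0=\frac2\pi|\langle p,B_iv\rangle|$. ∎

The restriction $\alpha<1$ is sharp.

**Theorem 6.2.** *Let $X=Y=\mathbb R^n$ with $n\ge2$, $F_0=0$, $x_0=0$ and $U=\{-1,1\}$. Let $K$ be Lipschitz with $K(0)$ invertible, and let $p\ne0$. Then there is an $f$ satisfying* H(f) *for which the attainable set of $(**)$ at time $b$ is not closed, and $\langle p,x(b)\rangle$ has no minimum over $\mathcal U$.*

*Proof.* The function $q(s)=G_K(b-s)^*p$ is $C^{1,1}$. It is not identically zero, since $G_K'(0)=K(0)$. Choose a skew-symmetric matrix $B$ and an interval $(s_1,s_2)\subseteq T$ on which $Bq\ne0$. Let $\chi\ge0$ be smooth and positive exactly on this interval. Set

$$f(s,x,u)=\chi(s)\big(uBq(s)+\sigma(x)q(s)\big),\qquad\sigma(x)=\frac{|x|^2}{1+|x|^2}.$$

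Then $\langle p,x(b)\rangle=\int_0^b\chi|q|^2\sigma(x)\,ds\ge0$. The relaxed control $\frac12(\delta_1+\delta_{-1})$ gives $x=0$, so $0$ lies in the closure of the attainable set.

If an ordinary control gave $\langle p,x(b)\rangle=0$, then $x$ would vanish on $[0,s_2]$. There we would have $K*e=0$ with $e=\chi uBq$. Differentiation gives $K(0)e+K'*e=0$, and Gronwall's inequality gives $e=0$ a.e. on $[0,s_2]$. This is a contradiction. ∎

## 7. Examples

Let $V=(0,\pi)$. In both examples the initial data $w(0,\cdot)=w_0$ and $w_t(0,\cdot)=w_1$ are smooth, odd and $2\pi$-periodic, and solutions are defined by Duhamel's formula.

EXAMPLE #1. *A string with memory and a nonlinear distributed control.*

Let $U_0$ be a compact metric space, and consider

$$\left\{\begin{array}{l}\int_V\gamma(z)w_t(b,z)\,dz+\int_0^b\!\int_VL_0(t,z,w,u)\,dz\,dt\to\inf\\[2pt] \text{s.t. }w_{tt}=w_{zz}+\int_0^tK(t-s)f_0(s,z,w(s,z),u(s,z))\,ds,\\[2pt] w(t,0)=w(t,\pi)=0,\quad u\colon T\times V\to U_0\text{ measurable.}\end{array}\right\}\qquad(***)_1$$

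H$_1$: (1) $K(t)=\sum_{k\ge0}2^{-\alpha k}\sin2^kt$ with $0<\alpha<1$,

(2) $\gamma\in H_0^1(V)$ and $\gamma\ne0$ a.e.,

(3) $f_0,L_0$ and their derivatives of order at most 2 in $(t,w)$ are continuous on $T\times\overline V\times\mathbb R\times U_0$, and $|f_0|\le c(1+|w|)$.

**Theorem 7.1.** *If hypothesis* H$_1$ *holds, then $(***)_1$ has an optimal control.*

*Proof.* D'Alembert's formula and Gronwall's inequality bound $w$ uniformly. So we may cut off $f_0$ and $L_0$ for large $|w|$.

Take $X=L^4(V)\times\mathbb R$, $Y=L^2(V)$, $U=R(V,U_0)$, $F=0$ and $x=(w,\langle\gamma,w_t\rangle)$. The terminal cost is the functional $p=(0,1)$. Put

$$f(t,x,\nu)(z)=f_0(t,z,w(z),\nu(z)),\qquad L(t,x,\nu)=\int_VL_0(t,z,w(z),\nu(z))\,dz.$$

These maps are regular by Hölder's inequality. In $\nu$, the first is weakly continuous and the second is continuous.

Let $\mathcal C(t)v(z)=\frac12(v(z+t)+v(z-t))$, with $v$ extended to be odd and $2\pi$-periodic. Let $\Gamma(t)=\int_0^tK$. Then $G=\mathcal T\Gamma$, where

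$$(\mathcal T\zeta)(t)v=\Big(\int_0^\infty\zeta(t-s)\mathcal C(s)v\,ds,\ \ \zeta(t)\langle\gamma,v\rangle+\int_0^\infty\zeta(t-s)\langle\mathcal C'(s)\gamma,v\rangle\,ds\Big).$$

The map $\mathcal T$ commutes with shifts. If $\zeta$ vanishes on $(-\infty,-\pi]$, then $\|\mathcal T\zeta(t)\|\le C\sup|\zeta|$ for $t\le b$. So $G$ is norm continuous. Each $G(t)$ is compact, since its first component maps $L^2$ boundedly into $H^1_0$. Thus the hypotheses of Section 3 hold.

Take $h_j=\pi2^{-j}$, $\rho_j=2^{-(1+\alpha)j}$ and $\zeta_j=\rho_j^{-1}\Delta^2\Gamma$, so that $Z_j=\mathcal T\zeta_j$ on $[-h_j,b-h_j]$. The zero extension of $K$ is $\alpha$-Hölder, so the $\zeta_j$ are uniformly bounded and (i) holds. For $t\ge h_j$,

$$\zeta_j(t)=4\sum_{i=0}^j2^{(1+\alpha)i}\sin^2(\pi2^{-i-1})\cos2^{j-i}t.$$

The coefficients are summable in $i$. Hence $\zeta_j\to0$ weakly*, and $\int_I\zeta_j\cos2^jt\,dt\to2|I|$. It follows that $\liminf\int_I|\langle p,Z_jv\rangle|\ge2|\langle\gamma,v\rangle|\,|I|$. So $(p,v)$ is rough whenever $\langle\gamma,v\rangle\ne0$.

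Let $\lambda$ solve $(*)_r$, with displacement $w$, and apply Proposition 3.2. Let $M_0(s,z)\subseteq U_0$ be the set of minimizers of $q(s,z)f_0+L_0$, evaluated along $w$. Then $M(s)$ consists of those $\nu$ for which $\nu(z)$ is concentrated on $M_0(s,z)$ for almost every $z$.

Choose measurable $u_\pm(s,z)\in M_0(s,z)$ that maximize, respectively minimize, $\gamma(z)f_0$ on this set. They define measurable selectors of $M$, and Theorem 4.1 gives

$$\int_V\gamma(z)\big(f_0(s,z,w,u_+)-f_0(s,z,w,u_-)\big)\,dz=0\quad\text{a.e.}$$

The integrand is nonnegative and $\gamma\ne0$ a.e. So $f_0$, and with it $L_0$, is constant on $M_0(s,z)$ for almost all $(s,z)$. Thus $u_+$ generates $w$ and has cost $m_r$. ∎

EXAMPLE #2. *A beam with point actuators and sensors.*

Let $a_1,\dots,a_{n'}$ be distinct points of $V$ (the actuators), and let $c_1,\dots,c_n$ be distinct points of $V$ (the sensors). Write $y(t)=(w(t,c_l))_{l\le n}$ and consider

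$$\left\{\begin{array}{l}w_{tt}+w_{zzzz}=\phi(w)+\sum_{i=1}^{n'}f_i(t,y(t),u(t))\,\delta_{a_i},\\[2pt] w=w_{zz}=0\text{ at }z=0,\pi,\qquad u\in\mathcal U.\end{array}\right\}\qquad(***)_2$$

H$_2$: $\phi\in C^2(\mathbb R)$, $\phi(0)=0$, and $\phi',\phi''$ are bounded; $f\colon T\times\mathbb R^n\times U\to\mathbb R^{n'}$ is regular, continuous in $u$ and of linear growth.

H$_c$: For all nonzero $\eta\in\mathbb R^n$ and $v\in\mathbb R^{n'}$, the following sequence is not identically zero:

$$\beta_k=\Big(\sum_l\eta_l\sin kc_l\Big)\Big(\sum_iv_i\sin ka_i\Big),\qquad k\ge1.$$

Hypothesis H$_c$ holds for a single actuator with $a_1/\pi$ irrational and arbitrary sensors. By Kronecker's theorem it also holds whenever the set $\{\pi\}\cup\{a_i\}\cup\{c_l\}$ is rationally independent.

The Green function

$$\mathcal E(t,z,a)=\frac2\pi\sum_{k\ge1}\frac{\sin k^2t}{k^2}\sin kz\,\sin ka$$

is continuous and $O(\sqrt t)$. It is a relative of Riemann's function (see Hardy [11]). Take $X=L^2(V)\times\mathbb R^n$, $Y=\mathbb R^{n'}$ and $Y_1=L^1(V)$. For continuous $w$ write $\iota w=(w,(w(c_l))_l)$, and put

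$$G(t)v=\iota\sum_iv_i\mathcal E(t,\cdot,a_i),\quad P(t)e=\iota\int_V\mathcal E(t,\cdot,a)e(a)\,da,\quad F(x)=\phi(w)-\phi(w_0).$$

The map $F$ is regular from $L^2$ into $L^1$. Let $\xi=\iota w^0$, where $w^0$ solves the linear equation with the given initial data and the constant load $\phi(w_0)$. Since $\phi(w_0)\in H^1_0(V)$, its sine coefficients are summable, so $\xi\in C^2(T,X)$. Thus H(G), H(F) and H(f) hold.

**Lemma 7.1.** *If $\beta\not\equiv0$, then $(p,v)$ is rough for $p=(0,\eta)$.*

*Proof.* Take $h=N^{-2}$ and $\rho=N^{-3/2}$, with $N\to\infty$. For a continuous weight $\omega(r)=O((1+r)^{-2})$ on $[0,\infty)$ define

$$\theta_N[\omega](t)=N^{-1/2}\sum_{k\ge1}\omega(k/N)\beta_k\sin k^2t.$$

On $[h,b-h]$ we have $\langle p,Z_Nv\rangle=-\frac8\pi\theta_N[\omega_0]$, where $\omega_0(r)=r^{-2}\sin^2(r^2/2)$.

Since $\beta_k$ is a nonzero trigonometric polynomial in $k$, the mean $\bar\beta=\lim N^{-1}\sum_{k\le N}\beta_k^2$ exists and is positive. For every bounded interval $I$,

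$$\int_I\theta_N[\omega]\,\theta_N[\tilde\omega]\,dt\to\tfrac12\bar\beta\,|I|\int_0^\infty\omega\tilde\omega\,dr.\tag{7.1}$$

Indeed, by polarization we may take $\tilde\omega=\omega$. The mean of $\theta_N[\omega]^2$ over a period tends to $\frac12\bar\beta\int\omega^2$. Each other Fourier coefficient is $O(1/N)$, because $k^2\pm l^2=\nu$ has finitely many solutions when $\nu\ne0$. So the positive measures $\theta_N[\omega]^2dt$ converge weakly to a multiple of $dt$, and (7.1) follows.

Apply (7.1) to each pair consisting of one sensor and one actuator. The $L^2(V)$-component of $Z_N$ is uniformly bounded on $[h,b-h]$ by Parseval's identity. Also $\int_{-h}^h\|Z_N\|^2\le Ch^2/\rho^2=C/N$. Hence the $Z_N$ are bounded in $L^2$, and $\limsup\int_I\|Z_N\|^2\le C|I|$. This proves (i).

For (ii), put $\theta=\theta_N[\omega_0]$ and $\vartheta=\theta_N[e^{-r^2}]$. By Hölder's inequality,

$$\Big(\int_I\theta\vartheta\Big)^3\le\int_I|\theta|\ \int_I\theta^2\ \int_I|\vartheta|^3.$$

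In view of (7.1), it suffices to prove

$$\limsup_N\int_I|\vartheta|^3\,dt\le C|I|.\tag{7.2}$$

Such moment bounds are known in the theory of theta sums (see Marklof [13]). We give a direct proof.

Since $\beta_k$ is an even trigonometric polynomial in $k$, we have $|\vartheta(t)|\le C\sup_\sigma|\Theta(t,\sigma)|$, where

$$\Theta(t,\sigma)=N^{-1/2}\sum_{k\in\mathbb Z}e^{-k^2/N^2+ik^2t+ik\sigma}.$$

Expand $|\Theta|^2$, denote the difference of the two indices by $d$, and apply Poisson's formula to the remaining sum. This gives

$$\begin{aligned}|\Theta|^2&\le\frac1N\sum_de^{-d^2/(2N^2)}\Big|\sum_le^{-2(l+d/2)^2/N^2+2i(l+d/2)dt}\Big|\\&\le\sqrt{\pi/2}\,\sum_{\zeta\in\Lambda_t}e^{-|\zeta|^2/2},\end{aligned}$$

where $\Lambda_t=\{(d/N,\,N(dt-\pi d')):d,d'\in\mathbb Z\}$ is a lattice of covolume $\pi$.

Let $\varrho=\varrho(t)$ be the length of its shortest nonzero vector. By Minkowski's theorem, $\varrho\le2$. The lattice lies on parallel lines at distance $\pi/\varrho$ from one another, with spacing $\varrho$ along each line. So the last sum is at most

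$$(1+\sqrt{2\pi}/\varrho)(1+\sqrt{2\pi}\,\varrho/\pi)\le C/\varrho.$$

If $\varrho(t)<\varepsilon\le1$, then $|t-\pi d'/d|<\varepsilon/(Nd)$ for some $d'$ and some $1\le d<\varepsilon N$. This is impossible for $\varepsilon\le1/N$. In general,

$$|\{t\in I:\varrho(t)<\varepsilon\}|\le\sum_{1\le d<\varepsilon N}\frac{2\varepsilon}{Nd}\Big(\frac{d|I|}\pi+1\Big)\le\varepsilon^2|I|+\frac{2\varepsilon(1+\log N)}N.$$

Therefore

$$\int_I\varrho^{-3/2}dt\le|I|+\frac32\int_{1/N}^1\varepsilon^{-5/2}\,|\{t\in I:\varrho(t)<\varepsilon\}|\,d\varepsilon\le4|I|+O(N^{-1/2}\log N).$$

Since $|\vartheta|^3\le C\varrho^{-3/2}$, this proves (7.2). ∎

**Theorem 7.2.** *If hypotheses* H$_2$ *and* H$_c$ *hold, then for every $b>0$ system $(***)_2$ has the following properties.*

(a) *Ordinary and relaxed controls produce the same compact set of readings $y(b)$, and Corollary 5.1 holds with $\Pi x=y$.*

(b) *If $g_0\in C^1(\mathbb R^n)$ has no critical point and $L$ satisfies* H(L), *then $g_0(y(b))+\int_0^bL\,dt$ attains its minimum over $\mathcal U$.*

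*Conversely, if* H$_c$ *fails, then* (b) *fails for some data satisfying* H$_2$ *and* H(L).

*Proof.* By Lemma 7.1, $(0,\eta)$ is rough for every $\eta\ne0$. So (a) and (b) follow from Theorems 5.1 and 4.2.

Suppose that $\beta\equiv0$ for some nonzero $\eta$ and $v$. Take $\phi=0$, zero initial data, $U=\{-1,1\}$, $f=uv$, $g_0=\langle\eta,\cdot\rangle$ and $L=\|w\|_2^2$. The terminal cost vanishes for every control, and the relaxed control $\frac12(\delta_1+\delta_{-1})$ shows that $m=0$. An optimal ordinary control would give $w=0$. This is impossible, because $u(t)\sum_iv_i\delta_{a_i}\ne0$. ∎

For instance, let $a/\pi$ be irrational and consider $w_{tt}+w_{zzzz}=\sin w+u(t)\delta_a$. Any finite list of displacements $w(b,c_1),\dots,w(b,c_n)$ that can be produced with $|u|\le1$ can be produced exactly with $u=\pm1$.
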